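# Random Orthogonal Primitives Are Universal at the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic primitive optimization (SPO) writes an $m\times m$ orthogonal matrix as a product of $b\times b$ orthogonal blocks on random coordinates. Qiu et al. proved that $O(m\ln m\,(m/b)^2)$ primitives represent every orthogonal matrix, and gave a heuristic for $O(\ln m\,(m/b)^2)$. We determine the threshold, including its leading constant. With high probability, $(1+o(1))\frac{m(m-1)}{b(b-1)}$ primitives represent every orthogonal matrix exactly. For block-stochastic SPO, the threshold is $(1+o(1))\frac{m-1}{b-1}$. Both match the parameter count. The results hold whenever $\ln(m/b)\gg(\ln\ln m)^4$, which includes Givens rotations and all $b\le m^{1-\gamma}$ with $\gamma>0$ fixed. The main tool is a new entropy inequality on the orthogonal group.

## 1 Introduction

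POET [1] trains a weight matrix by multiplying it on both sides by orthogonal matrices. To save memory, it builds these matrices from sparse primitives with random sparsity patterns. The main original guarantee in [1], its Lemma 1, says that sufficiently many primitives lose no expressiveness. That guarantee uses about $m\ln m$ times as many parameters as the orthogonal group has dimensions, whereas a designed sequence of Givens rotations wastes none [3, 4]. *How many parameters does it cost to choose the patterns at random?*

We show that the cost is a vanishing fraction. There are two obstacles.

- **Elimination wastes primitives.** Clearing a column requires particular coordinates to meet, and most random blocks do not help.
- **Dimension counting is local.** A product map of full rank need not be onto, and a product set of almost full measure can still miss matrices.

We address them with two ingredients.

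- **Cheap approximation.** A vanishing fraction of the primitives already approximates every orthogonal matrix.
- **Exact correction.** Nearly all other primitives reduce the rank of the remaining error. A final vanishing fraction removes a low-rank error.

Our contributions are the sharp threshold for both SPO variants (Theorem 1) and the entropy inequality behind the approximation (Theorem 2).

## 2 From Column Elimination to Parameter Counting

For $S\subseteq[m]$, let $O(S)$ be the group of orthogonal matrices that fix every basis vector outside $S$. The $t$-th primitive ranges over a group $H_t$. These groups are sampled independently in one of two ways.

- **Fully stochastic SPO (FS).** $H_t=O(S)$ for a uniformly random $b$-set $S$.
- **Block-stochastic SPO (BS).** $H_t=\prod_S O(S)$ over a uniformly random partition of $[m]$ into $b$-sets, where $b\mid m$.

Put $N=\binom m2$, $r=\dim H_t$ and $c_*=N/r$. Then

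$$c_*=\frac{m(m-1)}{b(b-1)}\ \text{ for FS},\qquad c_*=\frac{m-1}{b-1}\ \text{ for BS}.$$

Lemma 1 of [1] states that $H_1\cdots H_c=O(m)$ with probability at least $1-m^{-(\alpha-2)}$ if $c\ge\alpha m\ln m\,(m/b)^2$. Our main result replaces this bound by the parameter count.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for FS and BS. Let $m\ge C_0$, $b\ge2$ and $0<\varepsilon\le1$ satisfy*

$$\ln(m/b)\ge C_0\,\varepsilon^{-7}(\ln\ln m)^4. \tag{1}$$

*(a) If $c<c_*$, then $H_1\cdots H_c$ has Haar measure zero for every choice of patterns.*

*(b) If $c\ge(1+\varepsilon)c_*$, then with probability at least $1-m^{-10}$,*

$$H_1H_2\cdots H_c=O(m),$$

*and every matrix in $SO(m)$ is obtained using blocks of determinant one.*

For $b\le m^{1-\gamma}$ and large $m$, one may take $\varepsilon=(\ln m)^{-1/8}$. In particular, $(1+o(1))\binom m2$ Givens rotations on random pairs represent all of $SO(m)$.

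## 3 Exact Representation via Entropy Decay and Local Correction

### 3.1 General Framework

We write $|X|$, $\|X\|$ and $\|X\|_*$ for the Frobenius, operator and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The letter $C$ denotes absolute constants, and $m$ is always large. Let $p$ be the fraction of coordinates covered by one primitive, so $p=b/m$ for FS and $p=1$ for BS. Set

$$z=(\ln m)^{-100/\varepsilon}.$$

Assumption (1) gives

$$\varepsilon\ge(\ln m)^{-1/7},\qquad c_*\ge\frac{m}{pb}\ge\frac mb\ge z^{-200}. \tag{2}$$

Under (1), each of the next three statements holds with probability at least $1-Cm^{-11}$.

**Proposition 1 (Approximation).** *For $n=2\lceil\varepsilon c_*\rceil$, every $g\in O(m)$ is within nuclear distance $z^3m$ of $H_1\cdots H_n$.*

**Proposition 2 (Rank reduction).** *For $n=\lceil(1+\varepsilon)c_*\rceil$, there is $g_\circ\in O(m)$ with the following property. Every $g\in O(m)$ with $\|g-g_\circ\|_*\le z^3m$ equals $xw$, where $x\in H_1\cdots H_n$ and $\operatorname{rank}(w-\mathrm{Id})\le m/\ln^5m$.*

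**Proposition 3 (Low rank).** *For $n=\lceil\varepsilon c_*\rceil$, the set $H_1\cdots H_n$ contains every $w\in O(m)$ with $\operatorname{rank}(w-\mathrm{Id})\le m/\ln^5m$.*

The proofs are in Appendices C, D and E.

### 3.2 Entropy Removed by a Random Block

For a probability density $f$ with respect to normalized Haar measure, let $\operatorname{Ent}f=\int f\ln f$. For a closed subgroup $H$, let $\Pi_Hf(g)=\int_Hf(gh)\,dh$, and abbreviate $\Pi_S=\Pi_{O(S)}$. The entropy removed by the block $S$ is

$$D_f(S)=\operatorname{Ent}f-\operatorname{Ent}\Pi_Sf=\mathbb E_f\ln(f/\Pi_Sf).$$

It is nonnegative and increasing in $S$. Call $f$ *$\beta$-regular* if $f(g)=\int e^{\beta m\langle x,g\rangle}d\nu(x)$ for a finite positive measure $\nu$ on $O(m)$. Every $\Pi_H$ preserves this class.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $m\ge C_1$ and $\beta\ge\ln m$, and let $b,\ell\ge2$ be integers with $\ln(m/b)\ge C_1\ell^3\ln\beta$. For every $\beta$-regular $f$ and every $A\subseteq[m]$ with $|A|\ge m/2$,*

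$$D_f(A)\le\frac{32}{\ell}\,\frac{m^2}{b^2}\,\mathbb E_S D_f(S)+\frac{m^2}{\beta^2},$$

*where $S$ is a uniformly random $b$-subset of $A$.*

The factor $1/\ell$ makes entropy decay on the time scale $c_*/\ell$. This is why approximation needs only $o(c_*)$ primitives. The proof is in Appendices A and B.

### 3.3 Overall Factorization

*Proof of Theorem 1.* For (a), the product set is a smooth image of a manifold of dimension $cr<N$. For (b), split the primitives into four consecutive batches. Apply Propositions 1, 2 and 3 to the first three, and Proposition 3 again to the fourth. Let $g\in O(m)$.

**Step 1: Approximation.** Choose $y$ in the first product set with $\|y-gg_\circ^{-1}\|_*\le z^3m$. Then $\|y^{-1}g-g_\circ\|_*\le z^3m$.

**Step 2: Rank reduction.** Write $y^{-1}g=xw$, with $x$ in the second product set.

**Step 3: Exact completion.** The matrix $w$ lies in the third product set, and $g=yxw$.

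**Step 4: Determinants.** Diagonal sign matrices normalize every $SO(S)$. Hence $g\in SO(m)$ is a product of determinant-one blocks followed by a sign matrix with an even number of minus signs. The blocks of the fourth batch form a connected hypergraph, because that batch represents all reflections. The sign matrix is therefore a product of commuting double sign changes, each inside one of those blocks.

The batches use at most $(1+6\varepsilon)c_*$ primitives, and any others are set to the identity. Replacing $\varepsilon$ by $\varepsilon/6$ finishes the proof. ∎

## 4 Discussions and Insights

**Parameter efficiency.** Both variants become universal with $(1+o(1))N$ parameters in total. When both factors in $RW_0P$ satisfy Theorem 1(b), they produce every matrix with the singular values of $W_0$. The BS statement covers the parameterization used by POET-X [2].

**Large blocks.** Some restriction on $b$ is necessary for FS. If $m/\ln m\ll b\ll m$, coupon collection leaves a coordinate untouched after $2c_*$ steps with high probability. We do not determine the threshold outside (1).

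**Scope.** Our factors depend on the target and on the whole list of patterns, while the longer factorization in [1] can be chosen as the patterns arrive. The result is asymptotic, with large constants. It does not say that gradient training finds the factorization.

## 5 Related Work and Concluding Remarks

**Related work.** The closest statement is Lemma 1 of [1]. Under (1), Theorem 1 proves the heuristic bound proposed there, removes its logarithm and identifies the constant.

For $b=2$, Haar-random rotation blocks give Kac's walk. It mixes in $O(m^2\ln m)$ steps in Wasserstein distance by Oliveira [5], and in total variation by Pillai and Smith [6]. Jiang [7] obtains $O(m^2)$ in both. These results average over the patterns, and do not say that one pattern sequence reaches every matrix. The Gram operator of Appendix D, its resolvent and its Golden–Thompson bound appear for $b=2$ in [7], which also bounds the fraction of deficient directions. We give a separate argument that covers growing blocks and both models. The Golden–Thompson method is due to Ahlswede and Winter [15].

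We use the entropy inequality for permutations of Bristiel and Caputo [8], and the heat-flow argument of Barthe, Cordero-Erausquin, Ledoux and Maurey [9]. Appendix A uses a block form of Hurwitz's parameterization [3]. The lower bound in Appendix B is a Donsker–Varadhan argument [12], analogous to the path counting of Katz and Tao [13]. We also borrow nets of low-rank matrices [14], the variational form of Brouwer's theorem [16], and tree-structured QR factorization [17].

**Concluding remarks.** Random patterns are asymptotically as expressive as the best designed ones. The width of the threshold window and an efficient factorization algorithm remain open.

## References

[1] Z. Qiu, S. Buchholz, T. Z. Xiao, M. Dax, B. Schölkopf, W. Liu. Reparameterized LLM training via orthogonal equivalence transformation. NeurIPS, 2025. arXiv:2506.08001.

[2] Z. Qiu, L. Liu, A. Weller, H. Shi, W. Liu. POET-X: Memory-efficient LLM training by scaling orthogonal transformation. arXiv:2603.05500.

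[3] A. Hurwitz. Über die Erzeugung der Invarianten durch Integration. *Nachr. Ges. Wiss. Göttingen*, 1897.

[4] M. Reck, A. Zeilinger, H. Bernstein, P. Bertani. Experimental realization of any discrete unitary operator. *Phys. Rev. Lett.*, 1994.

[5] R. I. Oliveira. On the convergence to equilibrium of Kac's random walk on matrices. *Ann. Appl. Probab.*, 2009.

[6] N. S. Pillai, A. Smith. Kac's walk on rotation matrices mixes in $n^2\log n$ steps. arXiv:2604.23828.

[7] Y. Jiang. Resolvent characteristics and quadratic mixing of Kac's walk on $SO(n)$. arXiv:2609.08018.

[8] A. Bristiel, P. Caputo. Entropy inequalities for random walks and permutations. *Ann. Inst. H. Poincaré Probab. Statist.*, 2024. arXiv:2109.06009.

[9] F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011.

[10] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

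[11] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[12] M. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.

[13] N. Katz, T. Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.*, 1999.

[14] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

[15] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

[16] P. Hartman, G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Math.*, 1966.

[17] J. Demmel, L. Grigori, M. Hoemmen, J. Langou. Communication-optimal parallel and sequential QR and LU factorizations. *SIAM J. Sci. Comput.*, 2012.

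# Appendix

Besides textbook inequalities, we use three published facts.

- **(F1)** [10, Chapter 5] A function $F$ on either component of $O(m)$ that is 1-Lipschitz for the Frobenius norm satisfies $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-mt^2/C}$.
- **(F2)** [11, Section 3.3] If $F_0$ is a $j\times a$ corner of a Haar matrix in $O(2a)$ and $j\le a$, then $\det F_0F_0^\top$ is distributed as a product of independent $\mathrm{Beta}(\frac{a-i}2,\frac a2)$ variables, $0\le i<j$.
- **(F3)** [8, Theorem 1.9] Define $D_f$ on the symmetric group by averaging over permutations of $S$. For every density $f$ and a uniform $k$-set $S$, $\mathbb ED_f(S)\ge\frac{\ln k!}{\ln m!}\operatorname{Ent}f$.

## A Proof of Theorem 2

### A.1 Regular Densities

Let $f$ be $\beta$-regular, with $1\le\beta\le m$. It has three properties.

**(R1)** $|\ln f(g)-\ln f(g')|\le\beta m\|g-g'\|_*$. This follows from the definition.

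**(R2)** If $H=\prod O(S)$ over disjoint sets, then $\ln(f/\Pi_Hf)\le C\ln m\sum|S|^2$. By the volumetric covering bound, an operator-norm ball of radius $s\le1$ in $O(S)$ has measure at least $(s/3)^{|S|^2}$. Apply (R1) with $s=1/(\beta m^2)$.

**(R3)** For a centered random skew matrix $\Xi$, $\mathbb E\ln f(ge^\Xi)\ge\ln f(g)-\frac12\beta m\,\mathbb E|\Xi|^2$. Jensen's inequality bounds $\ln f(ge^\Xi)-\ln f(g)$ below by $\beta m\langle\bar x,g(e^\Xi-\mathrm{Id})\rangle$, where $\|\bar x\|\le1$ and $\bar x$ does not depend on $\Xi$. Now use $\|e^\Xi-\mathrm{Id}-\Xi\|_*\le|\Xi|^2/2$.

### A.2 Comparison between Two Groups of Coordinates

In Appendices A and B, set

$$a=\lceil b/4\rceil,\qquad B=\ell a,\qquad\tau=\beta^{-4}.$$

Note that $2a\le b$. Let $I,J$ be disjoint $B$-sets, split into cells $I^0,\dots,I^{\ell-1}$ and $J^0,\dots,J^{\ell-1}$ of size $a$. For $T\in\mathbb R^{J\times I}$, padded with zeros, put

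$$\hat T=T-T^\top,\qquad R(T)=(\mathrm{Id}+\hat T)(\mathrm{Id}-\hat T^2)^{-1/2}\in O(I\cup J).$$

The matrix $R(T)$ maps $\mathbb R^I$ onto the graph of $T$. Define $\mathcal G_ku(g)=\mathbb Eu(gR(T))$, where $T$ has independent $\mathcal N(0,1/k)$ entries.

**Lemma 1.** *Assume the hypotheses of Theorem 2, and let $k\ge\tau m$. If $u>0$ is continuous and right-invariant under $O(I)\times O(J)$, then*

$$\mathbb E_f\ln\frac{u}{\mathcal G_ku}\le D_f(I^0\cup J^0)+2\sum_{i=1}^{\ell-1}\big[D_f(I^0\cup I^i)+D_f(J^0\cup J^i)\big]+C\beta\tau B^2.$$

Thus $O(\ell)$ blocks control noise on $\ell^2$ pairs of cells. The proof is in Appendix B.

### A.3 Assembling Haar Measure

Choose uniformly at random disjoint $B$-sets $I_1,\dots,I_n\subseteq A$, with $n=\lfloor|A|/B\rfloor$, together with their cells. Put $A'=\bigcup I_i$ and $K=\prod O(I_i)$.

Let $t_q$ be the law of $G_2(G_1^\top G_1)^{-1/2}$, where $G_1$ and $G_2$ are independent standard Gaussian matrices of sizes $qB\times B$ and $B\times B$. This law is orthogonally invariant on both sides. For $i<j$, let $R_{ij}=R(T_{ij})$ act on $I_i\cup I_j$, with independent $T_{ij}\sim t_{j-i}$.

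We claim that $R_{12}\cdots R_{1n}\mathbb R^{I_1}$ is a uniform $B$-dimensional subspace of $\mathbb R^{A'}$. By induction on $n$ and right-invariance of $t_{n-1}$, it is distributed as the column span of $\binom{U}{T}$, with $U$ a Haar frame independent of $T\sim t_{n-1}$. This is the distribution of the column span of $\binom{G_1}{G_2}$, which proves the claim. Repeating the argument on $A'\setminus I_1$ shows that the lexicographically ordered product $\prod_{i<j}R_{ij}$ is uniform in $O(A')/K$.

Put $\mathcal H_{ij}u(g)=\mathbb Eu(gR_{ij})$. These operators preserve right $K$-invariance. Applied in reverse order, they take $\Pi_Kf$ to $\Pi_{A'}f$. If $u_{ij}$ is the function to which $\mathcal H_{ij}$ is applied, then

$$D_f(A)=\mathbb E_f\ln\frac f{\Pi_Kf}+\sum_{i<j}\mathbb E_f\ln\frac{u_{ij}}{\mathcal H_{ij}u_{ij}}+\mathbb E_f\ln\frac{\Pi_{A'}f}{\Pi_Af}. \tag{3}$$

The first term is at most $CmB\ln m$ by (R2). Every element of $O(A)$ is a product of at most $B$ reflections followed by an element of $O(A')$. By (R1), the last term is at most $2\beta mB$.

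Integrating over the Wishart matrix $G_1^\top G_1$ gives the density

$$t_q(T)=\pi^{-B^2/2}\prod_{i=0}^{B-1}\frac{\Gamma((qB+B-i)/2)}{\Gamma((qB-i)/2)}\ \det(\mathrm{Id}+T^\top T)^{-(q+1)B/2}.$$

We have $\Gamma(x+B/2)/\Gamma(x)\ge x^{B/2}$ and $\det(\mathrm{Id}+T^\top T)\le e^{|T|^2}$. Also $\prod_i(1-\frac i{qB})\ge(B!/B^B)^{1/q}\ge e^{-B/q}$. So for $k\ge(q+1)B$, the density $t_q$ is at least $(qB/k)^{B^2/2}e^{-B^2/(2q)}$ times the Gaussian density of variance $1/k$. With $q=j-i$ and $k=\max\{(q+1)B,\tau m\}$, this gives

$$\ln\frac{\mathcal G_ku}{\mathcal H_{ij}u}\le B^2\Big(\frac1q+\frac12\ln_+\frac{\tau m}{qB}\Big).$$

Since $\sum_{q\le x}\ln(x/q)\le x$, these losses sum to at most $mB(1+\ln m)+\tau m^2$.

Now apply Lemma 1 to each middle term of (3), and average over the random sets. There are at most $8m^2/(\ell b)^2$ terms. By monotonicity of $D_f$, each contributes at most $4\ell\,\mathbb E_SD_f(S)+C\beta\tau B^2$. The errors total at most $C\beta\tau m^2+C\beta mB$. This is below $m^2/\beta^2$, because $B/m\le\beta^{-10}$. ∎

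## B Proof of Lemma 1

Let $h=h_1\cdots h_{\ell-1}h'_1\cdots h'_{\ell-1}$, with independent Haar elements $h_i\in O(I^0\cup I^i)$ and $h_i'\in O(J^0\cup J^i)$. Call its law $\mu$. Let $U\in\mathbb R^{I\times I^0}$ and $V\in\mathbb R^{J\times J^0}$ be the corresponding submatrices of $h$. Put $L=\tau^{-26\ell^3}$.

### B.1 A Small-Ball Estimate

**Lemma 2.** *If $\omega\in\mathbb R^{J\times I}$ has $j\ge1$ singular values above $\tau\sqrt B$, then $\mathbb E_\mu e^{-L^2|V^\top\omega U|^2}\le\tau^{6jB}$.*

*Proof.* Let $j'=\lceil j/\ell^2\rceil\le\lceil a/2\rceil$, and let $\Delta(\cdot)$ be the product of the $j'$ largest singular values. Some block $J^s\times I^t$ of $\omega$ has $j'$ singular values above $\tau\sqrt B/\ell^2$. Otherwise $\omega$ would be within operator distance $\tau\sqrt B$ of a matrix of rank at most $\ell^2(j'-1)<j$.

Suppose $Y$ has $2a$ columns and $F$ is a Haar $2a\times a$ frame. The singular value decomposition gives $\Delta(YF)^2\ge\Delta(Y)^2\det F_0F_0^\top$, where $F_0$ is a $j'\times a$ Haar corner. In (F2), the first parameters lie in $[a/4,a/2]$. Each beta variable therefore has $(-a/8)$-th moment at most $\mathrm B(\frac18,\frac12)/\mathrm B(\frac a2,\frac a2)\le C^a$, where $\mathrm B$ is the beta function. Hence

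$$\mathbb E\,\Delta(YF)^{-a/4}\le C^{aj'}\Delta(Y)^{-a/4}. \tag{4}$$

Multiply the rows $J^s$ of $\omega$ successively by $h_1,\dots,h_{\ell-1}$. The columns $I^t$ are unchanged before step $\max(t,1)$. From that step on, apply (4) to the columns $I^0\cup I^i$, using that $\Delta$ does not decrease when columns are added. This controls the block $J^s$ of $\omega U$. The same argument for $(\omega U)^\top$ and the $h_i'$ gives

$$\mathbb E\,\Delta(V^\top\omega U)^{-a/4}\le C^{2\ell aj'}(\tau\sqrt B/\ell^2)^{-aj'/4}.$$

Finally, use $|Y|^2\ge j'\Delta(Y)^{2/j'}$ and $e^{-x}\le(y/x)^y$ with $y=aj'/8$. The expectation in the lemma is at most

$$\big(C^{8\ell}\ell^2/(L\tau)\big)^{aj'/4}\le\tau^{6\ell^3aj'}\le\tau^{6jB}.\qquad∎$$

### B.2 A Comparison in the Lie Algebra

Let $\mathfrak h$ be the space of skew matrices supported on $I\cup J$. Its dimension is at most $2B^2$. Given $h$, define independent noises

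$$\zeta=Lk^{-1/2}\,\widehat{VGU^\top},\qquad\Xi=\tau k^{-1/2}G'.$$

Here $G$ is a standard Gaussian $a\times a$ matrix, and $G'\in\mathfrak h$ has independent standard Gaussian entries above the diagonal. Let $\eta_h$ be the density of $\zeta+\Xi$. Let $Z\in\mathbb R^{J\times I}$ have independent $\mathcal N(0,(1-\tau)/k)$ entries.

**Lemma 3.** *For every nonnegative $\phi\in L^2(\mathfrak h)$,*

$$\mathbb E_\mu\|\eta_h*\phi\|_2^2\le e^{C\tau B^2}\,\mathbb E_Z\int\phi(X)\phi(X+\hat Z)\,dX.$$

*Proof.* Rescale so that $k=1$. At a frequency whose $J\times I$ block is $\omega$, the Fourier multiplier of the left side is at most

$$\psi(\omega)=e^{-\tau^2|\omega|^2}\,\mathbb E_\mu e^{-L^2|V^\top\omega U|^2}.$$

For $j\ge1$ and $i\ge0$, take a $\tau B$-net $\mathcal N_{ji}$ of the matrices with rank at most $j$ and Frobenius norm at most $(i+1)B/\tau$. Write these matrices as $xy^\top$ with $x$ a $B\times j$ frame, and cover both factors. This gives $|\mathcal N_{ji}|\le(6(i+1)/\tau^2)^{2jB}$.

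Give each point of $\mathcal N_{ji}$ the weight $e^{-i^2B^2}\tau^{6jB}$, and give the origin weight $1$. The total weight is at most

$$1+\sum_{j=1}^B\sum_{i\ge0}\big(36(i+1)^2e^{-i^2}\tau^2\big)^{jB}\le1+\tau.$$

Suppose $\omega$ has exactly $j$ singular values above $\tau\sqrt B$, and let $i=\lfloor\tau|\omega|/B\rfloor$. Then $\omega$ is within $2\tau B$ of a point of $\mathcal N_{ji}$, or of the origin if $j=0$. By Lemma 2, that point has weight at least $\psi(\omega)$. Therefore

$$\psi(\omega)\le e^{2\tau^2B^2}\sum_{\omega'}\operatorname{weight}(\omega')\,e^{-(1-\tau)|\omega-\omega'|^2/2}.$$

By Plancherel's theorem, the Gaussian centered at $\omega'$ contributes $\mathbb E_Z\,e^{\mathrm i\langle\omega',Z\rangle}\int\phi(X)\phi(X+\hat Z)\,dX$. Since $\phi\ge0$, removing the phase can only increase this quantity. ∎

### B.3 Transfer to the Group

Set $s=(L/\tau)\sqrt{B/k}$ and $\rho=\tau^5/L^2$. The hypothesis of Theorem 2 gives $m/b\ge\ell L^{10}\tau^{-23}$, so $s\le\rho^2$. By Markov's inequality, each of the events $\|\zeta\|\le s$ and $\|\Xi\|\le s$ has probability at least $1-2\tau$. Write $\mathbb E'$ for expectation over the noises conditioned on both events, and define

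$$\mathcal M_hv(g)=\mathbb E'v(ge^\zeta e^\Xi),\qquad\mathcal Sv(g)=\mathbb E'v(ge^\Xi).$$

Both noises are symmetric, and the law of $\Xi$ is invariant under conjugation by $O(I\cup J)$. So these are self-adjoint Markov operators. Put

$$v=\sqrt{fu/\mathcal G_ku}.$$

We bound $\mathbb E_\mu\|\mathcal M_hv\|_2^2$ from both sides.

**Step 1: Lower bound.** For any positive density $F$, Jensen's inequality and data processing give

$$\ln\|\mathcal M_hv\|_2^2\ge\int\mathcal M_hF\,\ln\frac{(\mathcal M_hv)^2}{\mathcal M_hF}\ge2\,\mathbb E_F\ln v-2\operatorname{Ent}F+\operatorname{Ent}\mathcal M_hF. \tag{5}$$

Sample $g\sim f$. Then resample it successively, according to $f$, within the cosets of the $2\ell-2$ groups that define $\mu$. The result is $gh$, and it again has law $f$. Let $\mu'$ be the new law of $h$, let $f_h$ be the density of $g$ given $h$, and let $\mathcal I$ be the mutual information of $g$ and $h$. Write $\Sigma$ for the sum over $i$ in Lemma 1. An increment in $O(S)$ has mean relative entropy $D_f(S)$ with respect to Haar measure. Hence

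$$\mathcal I+\mathrm{KL}(\mu'\|\mu)\le\Sigma,\qquad\mathbb E_{\mu'}\operatorname{Ent}f_h=\operatorname{Ent}f+\mathcal I. \tag{6}$$

Given $h$, the matrix $ge^\zeta e^\Xi$ has density $\mathcal M_hf_h$. Multiply it on the right by $hy$, where $y$ is an independent Haar element of $O(S_0)$ and $S_0=I^0\cup J^0$. We obtain

$$(gh)\,(h^{-1}e^\zeta h\,y)\,\exp\big((hy)^{-1}\Xi\,hy\big).$$

Because $h^{-1}e^\zeta h\in O(S_0)$, this matrix has density $\mathcal S\Pi_{S_0}f$. Use convexity of entropy, the inequality $\operatorname{Ent}\mathcal SF\ge\int F\,\mathcal S\ln F$, and (R3). They give

$$\mathbb E_{\mu'}\operatorname{Ent}\mathcal M_hf_h\ge\operatorname{Ent}\mathcal S\Pi_{S_0}f\ge\operatorname{Ent}f-D_f(S_0)-C\beta\tau B^2. \tag{7}$$

Apply (5) with $F=f_h$, and use $\ln\mathbb E_\mu W\ge\mathbb E_{\mu'}\ln W-\mathrm{KL}(\mu'\|\mu)$. With (6) and (7), we get

$$\ln\mathbb E_\mu\|\mathcal M_hv\|_2^2\ge\mathbb E_f\ln\frac u{\mathcal G_ku}-D_f(S_0)-2\Sigma-C\beta\tau B^2. \tag{8}$$

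**Step 2: Passing to a chart.** Let $\Omega_t=\{X\in\mathfrak h:\|X\|\le t\}$ and $\phi_g(X)=v(ge^X)\mathbf 1_{\Omega_\rho}(X)$. Fix $X\in\Omega_{\rho-3\rho^2}$ and $\zeta\in\Omega_s$. For $\Xi\in\Omega_s$, define $\Xi'$ by

$$\log(e^Xe^\zeta e^\Xi)=X+\zeta+\Xi'.$$

Every nonlinear term of the Baker–Campbell–Hausdorff series contains $\zeta$ or $\Xi$. So $\|\Xi'-\Xi\|\le C\rho s$, and the derivative of $\Xi\mapsto\Xi'$ is within $C\rho$ of the identity. It follows that this map is injective, its Jacobian is $e^{O(\rho B^2)}$, and $X+\zeta+\Xi'\in\Omega_\rho$.

The Gaussian densities at $\Xi$ and $\Xi'$ differ by a factor of at most $\exp(C\rho Bs^2k/\tau^2)=e^{C\tau B^2}$. Changing variables and then dropping the truncations gives

$$\mathcal M_hv(ge^X)\le e^{C\tau B^2}(\eta_h*\phi_g)(X).$$

Square this inequality and integrate over $g$ and $X$. The volumes of $\Omega_{\rho-3\rho^2}$ and $\Omega_\rho$ have ratio $e^{O(\rho B^2)}$. Lemma 3 now gives

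$$\mathbb E_\mu\|\mathcal M_hv\|_2^2\le\frac{e^{C\tau B^2}}{\operatorname{vol}\Omega_\rho}\int_{O(m)}\mathbb E_Z\int\phi_g(X)\phi_g(X+\hat Z)\,dX\,dg. \tag{9}$$

**Step 3: Upper bound.** Fix $X\in\Omega_\rho$. On the convex set $\{Z:X+\hat Z\in\Omega_\rho\}$, put $y=e^{-X}e^{X+\hat Z}$ and $T(Z)=y_{JI}y_{II}^{-1}$. Then $y\in R(T)\,(O(I)\times O(J))$, so $u(ge^{X+\hat Z})=u(ge^XR(T))$.

We have $T(0)=0$. The power series for $T$ shows that its derivative is within $C\rho$ of the identity, as an operator for the Frobenius norm. Thus $T$ is injective, has Jacobian $e^{O(\rho B^2)}$, and satisfies $|T|^2\le|Z|^2/(1-\tau)$. Changing variables gives

$$\mathbb E_Z\big[\mathbf 1_{\Omega_\rho}(X+\hat Z)\,u(ge^{X+\hat Z})\big]\le e^{C\tau B^2}\mathcal G_ku(ge^X). \tag{10}$$

For all $x,x'\in O(m)$, the AM–GM inequality gives

$$2v(x)v(x')\le f(x)\frac{u(x')}{\mathcal G_ku(x)}+f(x')\frac{u(x)}{\mathcal G_ku(x')}.$$

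Insert this into (9). Using the symmetry of $Z$, then (10), and then $\int f(ge^X)\,dg=1$, we obtain $\mathbb E_\mu\|\mathcal M_hv\|_2^2\le e^{C\tau B^2}$. Comparison with (8) proves Lemma 1. ∎

## C Proof of Proposition 1

### C.1 From One Block to One Primitive

The next lemma applies both on $O(m)$ and on the symmetric group. In the latter case, all subgroups are restricted to their permutation matrices.

**Lemma 4.** *Consider a class of densities preserved by every $\Pi_S$. Let $0<\kappa\le b/m$ and $e_0\ge0$. Suppose each $f$ in the class satisfies:*

1. *$\mathbb E_SD_f(S)\ge\kappa(D_f(A)-e_0)$ whenever $|A|\ge m/2$ and $S$ is a uniform $b$-subset of $A$;*
2. *$\mathbb E_AD_f(A)\ge\frac15\operatorname{Ent}f$ for a uniform set $A$ of any fixed size at least $m/2$.*

*Then $\bar D:=\mathbb E[\operatorname{Ent}f-\operatorname{Ent}\Pi_{H_1}f]\ge\frac{\kappa pm}{15b}(\operatorname{Ent}f-5e_0)$.*

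*Proof.* For FS, take $A=[m]$. For BS, reveal the blocks in random order. Let $f^j$ be the density after $j$ blocks, and let $A_j$ be the set of remaining coordinates. The operator $\Pi_{A_j}$ commutes with the earlier averages, so

$$D_{f^j}(A_j)\ge D_f(A_j)-(\operatorname{Ent}f-\operatorname{Ent}f^j).$$

For $j\le m/(2b)$, the next block therefore removes at least $\kappa(\frac15\operatorname{Ent}f-\bar D-e_0)$ in expectation. Summing gives $\bar D\ge\frac{\kappa m}{2b}(\frac15\operatorname{Ent}f-\bar D-e_0)$, and rearranging proves the claim. ∎

On $O(m)$, condition 2 follows from the heat-flow argument of [9]. For a pair $e=\{i,j\}$ with $i<j$, let $E_e=(e_ie_j^\top-e_je_i^\top)/\sqrt2$. View it as a left-invariant vector field, and put $\mathcal J_e(F)=\int(E_eF)^2/F$. The heat flow commutes with $\Pi_A$ and removes entropy at rate $\sum_e\mathcal J_e$.

The function $\Pi_AF$ is constant along $O(A)$, and the span of $\{E_e:e\not\subseteq A\}$ is invariant under conjugation by $O(A)$. Cauchy–Schwarz therefore gives $\sum_e\mathcal J_e(\Pi_AF)\le\sum_{e\not\subseteq A}\mathcal J_e(F)$. The density $\Pi_Af$ has equal mass on both components, so its heat flow tends to $1$. Integrating in time and using $\mathbb P(e\subseteq A)\ge\frac15$ yields $\mathbb E_A\operatorname{Ent}\Pi_Af\le\frac45\operatorname{Ent}f$.

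### C.2 Entropy Decay and Covering

Set $\beta=z^{-9}$, $\ell=\lceil4000\varepsilon^{-1}\ln\beta\rceil$ and $n=\lceil\varepsilon c_*\rceil$. Then $\ell^3\ln\beta\le C\varepsilon^{-7}(\ln\ln m)^4$, so (1) allows us to apply Theorem 2.

Let $f_0\propto e^{\beta m\operatorname{tr}g}$ and $f_t=\Pi_{H_t}f_{t-1}$. The normalizing constant of $f_0$ is at least $1$, so $\operatorname{Ent}f_0\le\beta m^2$. Define

$$X_t=c_*\,\frac{\operatorname{Ent}f_{t-1}-\operatorname{Ent}f_t}{\operatorname{Ent}f_{t-1}}$$

if $\operatorname{Ent}f_{t-1}\ge m^2/\beta$, and $X_t=\ell$ otherwise.

Lemma 4, with $\kappa=\ell b^2/(32m^2)$ and $e_0=m^2/\beta^2$, shows that $X_t$ has conditional mean at least $\ell/1000$. By (R2), one step removes at most $Cr\ln m$ entropy, so $0\le X_t\le C\beta^2$. By Azuma's inequality and (2), $\sum_{t\le n}X_t\ge n\ell/2000$ except with probability $e^{-n/(C\beta^4)}\le m^{-11}$. On this event,

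$$\operatorname{Ent}f_n\le\max\{m^2/\beta,\ \beta m^2e^{-\varepsilon\ell/2000}\}=z^9m^2.$$

We have $f_0\propto e^{-\beta m|g-\mathrm{Id}|^2/2}$. Comparison with the operator-norm ball of radius $\beta^{-1/2}$ gives

$$\mathbb P_{f_0}\big(|g-\mathrm{Id}|>z^4\sqrt m\big)\le e^{-m^2/(2z)}\,e^{m^2/2}(3\sqrt\beta)^{m^2}\le\tfrac12.$$

So $f_n$ gives mass at least $\frac12$ to the Frobenius $z^4\sqrt m$-neighborhood $\mathcal A$ of $H_1\cdots H_n$. The entropy bound then forces $\mathcal A$ to have Haar measure at least $\frac14e^{-2z^9m^2}$. This measure is split equally between the two components, since $\mathcal AH_n=\mathcal A$.

Apply (F1) to the distance from $\mathcal A$. On each component its mean is at most $Cz^{9/2}\sqrt m$, and it is at most $z^4\sqrt m$ on more than half of the component. Hence the $2z^4\sqrt m$-neighborhood of $H_1\cdots H_n$ has measure above $\frac12$.

The same holds for $H_{n+1}\cdots H_{2n}$. The product of two sets of measure above $\frac12$ is the whole group. Every $g$ is therefore within Frobenius distance $4z^4\sqrt m$ of $H_1\cdots H_{2n}$, and so within nuclear distance $4z^4m\le z^3m$. ∎

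## D Proof of Proposition 2

Let $n=\lceil(1+\varepsilon)c_*\rceil$. Draw independent Haar elements $g_t\in H_t$, and put $x_t=g_1\cdots g_t$. On the space of skew matrices, let $P_t$ be the orthogonal projection onto $x_{t-1}\operatorname{Lie}(H_t)x_{t-1}^{-1}$. Set $M_t=P_1+\dots+P_t$ and $M=M_n$. Let $\mathcal U$ be the span of the eigenvectors of $M$ with eigenvalue at most $z$.

### D.1 Spectrum of the Gram Operator

**Lemma 5.** *With probability at least $1-2m^{-11}$, we have $\|M\|\le14\ln m$ and $\dim\mathcal U\le5m^2(\ln m)^{-50}$.*

*Proof.* Write $\mathbb E_t$ for expectation given the first $t-1$ steps. Then $\mathbb E_tP_t=\mathrm{Id}/c_*$. The Golden–Thompson inequality gives $\mathbb E\operatorname{tr}e^M\le N(1+2/c_*)^n\le e^6N$. Markov's inequality proves the first bound.

For the second, put $Q_t=z(M_t+z)^{-1}$ and $q_t=\operatorname{tr}Q_t/N$. Let $K_t$ be the matrix of $Q_t-q_t$ in the basis $(x_tE_ex_t^{-1})_e$, so that $\|K_t\|\le1$. Define

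$$V_t=\frac1N\sum_eK_t(e,e)^2,\qquad Y_t=\frac1r\,|P_t(Q_{t-1}-q_{t-1})P_t|^2\in[0,1].$$

A pair lies inside a block with probability $r/N$. Given this, a different pair does so with probability at most $2b/m$. Hence

$$\mathbb E_tY_t\le V_{t-1}+2b/m. \tag{11}$$

We next prove that

$$\mathbb E_tV_t\le(1-p/16)V_{t-1}+8/c_*,\qquad|V_t-V_{t-1}|\le6p. \tag{12}$$

The operator $Q_{t-1}-Q_t$ is positive semidefinite with trace at most $r$. Replacing $Q_{t-1}$ by $Q_t$ thus changes $V$ by at most $4/c_*$. The change of basis affects at most $2pN$ diagonal entries, which gives the second bound.

For the first bound, let $O$ be the matrix of conjugation by $g_t$ in the basis $(E_e)$. Split $K_{t-1}$ into its off-diagonal and diagonal parts, and consider their contributions to the diagonal of $O^\top K_{t-1}O$.

*Off-diagonal part.* Call two pairs equivalent if a permutation in $H_t$ maps one to the other. The matrix $O$ is block diagonal for this relation. Distinct pairs are equivalent with probability at most $4/c_*$, so this contribution has mean squared norm at most $4N/c_*$. The symmetric difference of two equivalent pairs consists of covered coordinates. Multiplying $g_t$ on the left by random signs on the covered coordinates shows that the cross term with the diagonal part has mean zero.

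*Diagonal part.* The diagonal vector $d$ has sum zero. It becomes $\mathcal Td$, where $\mathcal T(e,e')=O(e',e)^2$ is doubly stochastic. The matrix $W=\mathbb E\mathcal T^\top\mathcal T$ is stochastic and invariant under relabeling. It is therefore a mixture of the identity, the walk to a uniform overlapping pair, and the walk to a uniform disjoint pair. The largest nontrivial eigenvalues of these two walks are $\frac{m-4}{2(m-2)}$ and $\binom{m-2}2^{-1}$, both at most $\frac12$.

With probability at least $p/2$, a fixed pair $e$ has a covered endpoint and does not lie inside a block. On this event, $\sum_{e'}O(e,e')^4$ is at most the sum of fourth powers of a uniform unit vector in $\mathbb R^b$. That sum has mean $\frac3{b+2}\le\frac34$. So $W(e,e)\le1-p/8$, and $\langle d,Wd\rangle\le(1-p/16)|d|^2$. This proves (12).

By (11) and (12), the variables $Y_t+16(V_t-V_{t-1})/p$ are bounded by $C$ in absolute value and have conditional means at most $Cb/m$. Since $V_0=0$, Azuma's inequality and (2) give $\sum Y_t\le z^4n$, except with probability $e^{-z^8n/C}\le m^{-11}$.

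The function $x\mapsto\ln(1+x/z)$ is $1/z$-Lipschitz on $[0,\infty)$, and $q_t$ decreases. Therefore

$$\ln\frac{\det(M_t+z)}{\det(M_{t-1}+z)}=\ln\det(\mathrm{Id}+P_tQ_{t-1}P_t/z)\ge r\ln(1+q_n/z)-r\sqrt{Y_t}/z.$$

By AM–GM, the left sides sum to at most $N\ln(1+\alpha/z)$, where $\alpha=nr/N\in[1+\varepsilon,3]$. Thus $\alpha[\ln(1+q_n/z)-z]\le\ln(4/z)$. It follows that $q_n\le5z^{\varepsilon/2}=5(\ln m)^{-50}$. Finally, $\dim\mathcal U\le2Nq_n$. ∎

With probability at least $1-2m^{-11}$ over the patterns, some choice of $g_1,\dots,g_n$ satisfies both bounds. Fix such a choice and put $g_\circ=x_n$.

### D.2 Removing the Deficient Directions

Let $\delta=(\ln m)^{-6}$. Let $\mathcal C$ be the set of skew matrices $Z$ with

$$\|Z\|\le1,\qquad|Z|^2\ge\delta m,\qquad\operatorname{dist}(Z,\mathcal U)\le\delta^2\sqrt m.$$

We claim that there is a subspace $E\subseteq\mathbb R^m$ of dimension $\lceil\delta m\rceil$ on which no $Z\in\mathcal C$ vanishes.

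Projecting onto $\mathcal U$ shows that a maximal $3\delta^2\sqrt m$-separated subset of $\mathcal C$ has at most $(3/\delta^2)^{\dim\mathcal U}$ points. Choose $E$ uniformly at random. For each such point $Z$, the Frobenius norm of its restriction to $E$ is a 1-Lipschitz function of a Haar matrix, with second moment at least $\delta^2m$. By (F1), it is at least $\delta\sqrt m/2$ except with probability $2e^{-\delta^2m^2/C}$. Lemma 5 permits a union bound. Since $3\delta^2<\delta/2$, the claim follows.

### D.3 A Fixed Point

For skew $X$ and $Y$, we have

$$e^Xe^Y-e^{X+Y}=\int_0^1e^{(1-t)(X+Y)}[e^{tX},Y]e^{tY}dt.$$

Hence $\|e^Xe^Y-e^{X+Y}\|_*\le\frac12\|[X,Y]\|_*\le|X||Y|$.

Let $v_t\in\operatorname{Im}P_t$. Every partial sum satisfies $|\sum v_t|^2\le\|M\|\sum|v_t|^2$. Merge the factors $e^{v_t}$ along a balanced binary tree. Each level costs at most $\frac12\|M\|\sum_t|v_t|^2$ in nuclear norm, and so does linearizing the final exponential. With $\Lambda=\ln^3m$, this gives

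$$\Big\|e^{v_1}\cdots e^{v_n}-\mathrm{Id}-\sum_tv_t\Big\|_*\le\Lambda\sum_t|v_t|^2. \tag{13}$$

Now let $g=yx_n$ with $\|y-\mathrm{Id}\|_*\le z^3m$. Let $\mathcal Z$ be the compact convex set of skew matrices that vanish on $E$ and have operator norm at most $1$. Define

$$u(Z)=e^{-P_1Z/(2\Lambda)}\cdots e^{-P_nZ/(2\Lambda)},\qquad w(Z)=y^{-1}u(Z).$$

By the definition of $P_t$, we have $u(Z)x_n\in H_1\cdots H_n$.

Apply Brouwer's theorem to $Z\mapsto\operatorname{proj}_{\mathcal Z}(Z+w(Z))$, where the projection is to the nearest point. Let $Z$ be a fixed point and $w=w(Z)$. Then $Z$ maximizes $\langle\cdot,w\rangle$ over $\mathcal Z$. Put $\sigma=\langle Z,MZ\rangle$. By (13),

$$\Big\|w-\mathrm{Id}+\frac{MZ}{2\Lambda}\Big\|_*\le z^3m+\frac\sigma{4\Lambda}. \tag{14}$$

Pairing with $Z$ gives $0\le\langle Z,w\rangle\le z^3m-\sigma/(4\Lambda)$. Hence

$$\operatorname{dist}(Z,\mathcal U)^2\le\sigma/z\le4\Lambda z^2m\le\delta^4m.$$

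Since $Z$ vanishes on $E$, it is not in $\mathcal C$. Therefore $|Z|^2<\delta m$.

Let $W$ be the compression of $(w-w^\top)/2$ to $E^\perp$. Its polar factor belongs to $\mathcal Z$, so maximality gives $\langle Z,W\rangle=\|W\|_*$. As $\|Z\|\le1$, the matrix $Z$ must agree with that polar factor on $(\ker W)^\perp$. Thus $\operatorname{rank}W\le|Z|^2<\delta m$.

Taking traces in (14) shows that the eigenvalue $-1$ of $w$ has multiplicity at most $\frac12\operatorname{tr}(\mathrm{Id}-w)\le z^3m$. Consequently,

$$\operatorname{rank}(w-\mathrm{Id})\le\delta m+2\dim E+z^3m\le m/\ln^5m.$$

The required factorization is $g=(u(Z)x_n)(x_n^{-1}w^{-1}x_n)$. ∎

## E Proof of Proposition 3

Let $a=\lceil b/4\rceil$. Call a run of $\lceil p^{-1}\ln^3m\rceil$ consecutive primitives a *window*.

**Routing.** By (F3), Lemma 4 applies on the symmetric group with $\kappa=b/(4m\ln m)$ and $e_0=0$. Start from a point mass. After one window, the expected entropy is at most $e^{-(\ln m)^2/60}\ln m!$. So with probability at least $1-m^{-20}$, the entropy is below $\ln2$, and the window represents more than half of all permutations. Two such windows represent all permutations.

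**Disjoint blocks.** With probability at least $1-m^{-20}$, a window contains at least $m/(20a)$ disjoint $2a$-sets, each inside one of its blocks. For BS, a single primitive suffices. For FS, choose the sets greedily. Until we finish, fewer than $m/10$ coordinates are used. A new block fails only if it contains at least $b-2a+1\ge b/4$ used coordinates, which has probability at most $0.4$. A Chernoff bound proves the claim.

Call a product of at most $m/a$ orthogonal blocks on arbitrary disjoint sets of size at most $2a$ a *layer*. We can route a twentieth of these blocks into position, apply them, and route them back. Hence $100$ successful windows represent every layer.

**Low-rank matrices.** If $\operatorname{rank}(w-\mathrm{Id})\le k$, then $w$ is a product of at most $k$ reflections. Group them into $\lceil k/a\rceil$ factors, each acting on a subspace of dimension at most $a$.

Take a basis matrix of such a subspace, and split its rows into groups of size $a$, with the last possibly smaller. One orthogonal block compresses two groups into the rows of the first. Along a binary tree, $C\ln m$ layers move the subspace into the first $a$ coordinates. Apply the factor there and undo the tree.

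For $k=m/\ln^5m$, the total number of primitives is at most

$$C\Big(\frac kb+1\Big)\frac{\ln^4m}p\le\frac{Cc_*}{\ln m}\le\varepsilon c_*,$$

by (2). There are at most $m^2$ windows, and their success events do not depend on $w$. A union bound completes the proof. ∎
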